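# The Confidence of Barrier Certificates Built From Pointwise Gaussian Process Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) error bounds that hold at one input at a time are narrower than uniform bounds, which hold at all inputs at once. Safety certification is generally thought to require the latter. Reed, Laurenti and Lahijanian nevertheless insert a pointwise bound of confidence $1-\delta$ into a stochastic barrier certificate, and attach the same confidence to the certified safety probability. We ask what its confidence really is. It can be arbitrarily close to zero, even for the squared exponential kernel. However, uniform bounds are not needed to repair it. For barriers from an $n$-dimensional family, it suffices to divide $\delta$ by $n+1$ and by the state dimension $d$. For arbitrary barriers, if a constant factor in the failure probability is tolerated, the role of $n+1$ is played by $\min\{N,\,1+\ln(1+L+\dots+L^{N-1})\}$. Here $N$ is the horizon and $L$ is the Lipschitz constant of the learned error band. Thus contracting models pay nothing for the horizon, and nonexpansive models pay an iterated logarithm in band width. We prove matching lower bounds. We also exhibit systems that pointwise bands certify from $\tilde O(d^{3/2})$ samples, while uniform bands need order $d^2$.

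## 1 Introduction

A standard way to certify an unknown stochastic system is to regress its dynamics, surround the estimate with an error band, and find a barrier function that works for all dynamics in the band. If the band contains the true dynamics everywhere, the certificate is correct. For this reason, much effort has gone into uniform error bounds. Their width grows with a covering number of the state space or with the information gain of the kernel.

Reed, Laurenti and Lahijanian (2025) obtain a much narrower band for bounded noise by applying Hoeffding's inequality at each input. They compute barrier certificates from it with $\delta=0.05$ and report them at 95% confidence. Their Corollary 1 maximizes the width over a region, but its probability statement still concerns a single input. The band may therefore miss the true dynamics somewhere, and the usual argument does not apply.

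This does not settle whether the certified *number* is wrong. To make it wrong, the regression errors must hide the ways in which the true system fails, and these are fixed before any data are collected. In this paper, we determine how likely that is.

Our contributions are: (i) finite-sample confidence guarantees for certificates computed from pointwise bands, with no covering number or information gain; (ii) lower bounds showing that the nominal confidence is invalid in general and that our corrections are sharp; and (iii) a polynomial gap between the sample sizes needed by pointwise and uniform bands.

**Related Works.** Uniform bounds for GP regression are given by Abbasi-Yadkori (2013), Chowdhury and Gopalan (2017), and Lederer et al. (2019). Such bounds underlie the guarantees of Berkenkamp et al. (2017) and Jackson et al. (2021). Molodchyk et al. (2024) derive a pointwise bound similar to that of Reed et al. Data-driven verification with interval Markov decision processes also relies on simultaneous coverage (Kueffner et al. 2026; Nazeri et al. 2026).

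The closest work is that of Teutsch et al. (2026), who observe that the two pointwise bounds above are not uniform. They restore uniformity through a union bound over a fine grid. This gives a noise multiplier of order $\sqrt{d\ln m}$ for $m$ samples, plus a discretization term. We leave the band non-uniform and analyze the certificate itself.

Our proofs borrow several ideas. Comparing two models along trajectories is the idea behind the simulation lemma (Kearns and Singh 2002). Our tracking error obeys the queueing recursion of Lindley (1952). We bound it by averaging e-values (Vovk and Wang 2021) with harmonic-type weights like those of Hommel (1983). Counting constraints with Helly's theorem is familiar from scenario optimization (Calafiore and Campi 2005). There it is applied to a sampled program, whereas we apply it to the unknown true one.

## 2 Setup and Background

Consider the system
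$$\mathbf x_{k+1}=f(\mathbf x_k)+\mathbf v_k \tag{1}$$
in $\mathbb R^d$. The $\mathbf v_k$ are i.i.d. with mean zero, and their coordinates are bounded in absolute value by $\sigma_v$. Fix a compact safe set $X_s$, an initial set $X_0\subseteq X_s$, and a horizon $N\in\{1,2,\dots,\infty\}$. With $\tau$ the first exit time from $X_s$, the *failure probability* is
$$p=\sup_{x_0\in X_0}P(\tau\le N\mid \mathbf x_0=x_0).$$
For $N=\infty$, we read $\tau\le N$ as $\tau<\infty$ and set $\infty\cdot0=0$.

The dataset $D=\{(x_j,y_j)\}_{j=1}^m$ has $y_j=f(x_j)+v_j$, where the $v_j$ are further independent copies of the noise. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over $D$. The symbol $P$ refers to a run of the system.

**Assumption 1** (Offline RKHS Model). *Each coordinate $f^{(i)}$ has norm at most $B_i$ in the reproducing kernel Hilbert space (RKHS) of a continuous kernel $\kappa_i$, on a compact set containing $X_s$ and the inputs. The function $f$, the inputs, the kernels, the GP noise parameter $\sigma_n>0$, and $X_s,X_0,N$ do not depend on the noise in $D$.*

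Independent random inputs and deep kernels trained on other data are covered by conditioning. So is a closed loop whose controller was chosen without using $D$.

### 2.1 Existing Error Bounds and Certificates

We drop the coordinate index when it is not needed. Let $\mathcal X$, $Y$ and $\mathcal V$ collect the inputs, outputs and noise values. Put $G=(K_{\mathcal X,\mathcal X}+\sigma_n^2I)^{-1}$ and $W_x=K_{x,\mathcal X}G$. The GP mean is $\mu(x)=W_xY$ and its variance is $\sigma_D^2(x)=\kappa(x,x)-W_xK_{\mathcal X,x}$. For $\delta\in(0,1]$, define
$$b(x)=\sigma_D(x)\sqrt{B^2-c^*},\qquad s(x)=\sigma_v\|W_x\|_2,\qquad z=\sqrt{2\ln(2/\delta)},$$
where $c^*=\min_{\|u\|_\infty\le\sigma_v}(Y-u)^TG(Y-u)\in[0,B^2]$. The error bound is $\epsilon(x)=b(x)+z\,s(x)$. We call $z$ the *multiplier*.

**Lemma 1** (Reed et al. 2025, Lemma 3 and Theorem 1). *For every dataset and every $x$, $|W_xf(\mathcal X)-f(x)|\le b(x)$. For each fixed $x$, $\mathbb P(|\mu(x)-f(x)|\le\epsilon(x))\ge1-\delta$.*

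The *band* is the box $C(x)=\prod_i[\mu^{(i)}(x)\pm\epsilon^{(i)}(x)]$. Write $T\mathcal B(u)$ for the mean of $\mathcal B(u+\mathbf v_0)$. A *certificate* is a Borel function $\mathcal B$ with numbers $\eta,\beta\ge0$ such that
$$\mathcal B\ge0,\qquad \mathcal B\le\eta\ \text{ on }X_0,\qquad \mathcal B\ge1\ \text{ outside }X_s, \tag{2}$$
$$T\mathcal B(u)\le\mathcal B(x)+\beta\qquad\text{for all }x\in X_s,\ u\in C(x). \tag{3}$$
It asserts that $p\le\hat p:=\eta+N\beta$. The assertion rests on the following inequality.

**Lemma 2** (cf. Kushner 1967). *Let $\mathcal B$ satisfy (2). Let $\tilde{\mathbf x}_0\in X_0$ and $\tilde{\mathbf x}_{k+1}=u_k+\mathbf v_k$, where $u_k$ is a measurable function of $\mathbf v_0,\dots,\mathbf v_{k-1}$. If $T\mathcal B(u_k)\le\mathcal B(\tilde{\mathbf x}_k)+\beta$ before the exit time $\tilde\tau$ from $X_s$, then $P(\tilde\tau\le N)\le\eta+N\beta$.*

Indeed, the mean of $\mathcal B(\tilde{\mathbf x}_{k\wedge\tilde\tau})$ is at most $\eta$ initially, grows by at most $\beta$ per step, and bounds $P(\tilde\tau\le k)$.

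Reed et al. impose (3) on the cells of a partition, with $\epsilon$ maximized over each cell. They then compute the piecewise constant barriers of Mazouz et al. (2024). These *cellwise conditions* imply (3). Our upper bounds hold for every measurable rule that turns $D$ into a certificate. Our counterexamples also satisfy the cellwise conditions, for a suitable partition.

## 3 Confidence Bounds for Barrier Certificates

We first record how far the truth lies inside or outside the band.

**Lemma 3.** *There are random variables $E^{(i)}(x)\ge0$ with $\mathbb E\,E^{(i)}(x)\le\delta$ such that*
$$|\mu^{(i)}(x)-f^{(i)}(x)|\le\epsilon^{(i)}(x)+\frac{s^{(i)}(x)}{z}\big(E^{(i)}(x)-1\big). \tag{4}$$

*Proof.* Let $\xi=|W_x\mathcal V|/s(x)$, with $\xi=0$ if $s(x)=0$, and put $E=e^{z(\xi-z)}$. Hoeffding's lemma gives $\mathbb E\,E\le2e^{z^2/2-z^2}=\delta$. Lemma 1 gives $|\mu-f|\le\epsilon+s\,(\xi-z)$, and $z(\xi-z)\le E-1$. ∎

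### 3.1 Arbitrary Barrier Functions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $U$. The band is *$L$-Lipschitz* if
$$C(x)\subseteq C(x')+L\|x-x'\|\,U\qquad\text{for all }x,x'\in X_s.$$
For the maximum norm, this says that the functions $\mu^{(i)}\pm\epsilon^{(i)}$ are $L$-Lipschitz. It is a property of the learned model and can be checked without knowing $f$.

Let $S(x)=\prod_i[-s^{(i)}(x),s^{(i)}(x)]$. We call $\chi,\omega\ge1$ *shape constants* if some function $\rho>0$ satisfies
$$\rho(x)U\subseteq S(x)\subseteq\chi\rho(x)U,\qquad \rho(x)\le\omega\rho(x')\qquad\text{for all }x,x'\in X_s.$$
These do not involve the outputs. With the maximum norm and a common kernel, we may take $\chi=1$ and $\omega=\max s/\min s$. Finally, define
$$N_L=1+\ln\big(1+L+\dots+L^{N-1}\big).$$

**Theorem 1** (Confidence of an Arbitrary Certificate). *Let Assumption 1 hold and let $\theta\in(0,1)$.*

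*(a) Without further conditions,*
$$\mathbb P\big(\hat p<(1-\theta)p\big)\le N\,\frac{d\delta}{\theta}.$$

*(b) For every $L>0$ and all shape constants $\chi,\omega$,*
$$\mathbb P\big(\hat p<(1-\theta)p\ \text{ and the band is $L$-Lipschitz}\big)\le\chi\,(N_L+\ln\omega)\,\frac{d\delta}{\theta}.$$

The proof follows each failing trajectory with a shadow that uses the same noise and takes its steps from the band. A miss pushes the shadow away from the true trajectory, but spare width at later steps lets it return. What matters is whether it has returned at the moment of failure. The full proof is in Appendix A.1.

The loss is multiplicative. With $\theta=1/2$, a certified failure probability of $10^{-5}$ becomes $2\cdot10^{-5}$. Moreover, $N_L\le1+\ln\frac1{1-L}$ for $L<1$, even when $N=\infty$, and $N_1=1+\ln N$.

**Remark 1.** The proof uses the certificate only through the conclusion of Lemma 2. Theorem 1 therefore covers any method, such as an interval abstraction, that bounds the exit probability of all processes with $u_k\in C(\tilde{\mathbf x}_k)$.

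### 3.2 Structured Barrier Functions

For two common kinds of certificate, both $\theta$ and the horizon disappear. The first includes polynomials of a fixed degree and piecewise constant functions on a fixed partition.

**Theorem 2** (Finite-Dimensional Barriers). *Let Assumption 1 hold. Suppose $\mathcal B$ is chosen from an $n$-dimensional affine space of locally bounded Borel functions, fixed independently of the noise in $D$. Then, for every horizon,*
$$\mathbb P(\hat p<p)\le(n+1)\,d\delta.$$

*Proof.* Identify the space with $\mathbb R^n$, and fix $0\le c<p$ and $R>0$. For $x\in X_s$, let $K_x$ consist of the elements $\mathcal B$ of Euclidean norm at most $R$ that are nonnegative, are at least $1$ outside $X_s$, and satisfy
$$\sup_{X_0}\mathcal B+N\big(T\mathcal B(f(x))-\mathcal B(x)\big)_+\le c.$$
These sets are compact and convex, and they do not depend on $D$. A common element would give $p\le c$, by Lemma 2 applied to the true system. So their intersection is empty. By Helly's theorem, there are at most $n+1$ *deterministic* points whose sets already have empty intersection.

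With probability at least $1-(n+1)d\delta$, the band contains $f$ at all these points. On that event, (3) would place any certificate of norm at most $R$ with $\hat p\le c$ in all their sets, so none exists. Let $c\uparrow p$ and $R\uparrow\infty$. ∎

The second kind accounts for the band through a Lipschitz margin, as Berkenkamp et al. (2017) do for Lyapunov functions. Here the certificate has the confidence of a single vector prediction.

**Theorem 3** (Barriers With a Lipschitz Margin). *Let Assumption 1 hold. Suppose that, for some possibly data-dependent $\ell_i\ge0$, the certificate satisfies $|T\mathcal B(u)-T\mathcal B(u')|\le\sum_i\ell_i|u_i-u_i'|$ for all $u,u'$, and*
$$T\mathcal B(\mu(x))+\sum_i\ell_i\,\epsilon^{(i)}(x)\le\mathcal B(x)+\beta\qquad\text{for all }x\in X_s.$$
*Then, for every horizon, $\mathbb P(\hat p<p)\le d\delta$.*

*Proof.* By (4),
$$T\mathcal B(f(x))\le\mathcal B(x)+\beta+\frac1z\sum_i\ell_i\,s^{(i)}(x)\big(E^{(i)}(x)-1\big).$$
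Fix $x_0\in X_0$ and a finite $N'\le N$. The measure $\nu=\sum_{k<N'}P(\mathbf x_k\in\cdot\,,\ \tau>k)$ does not depend on $D$. Summing along the true trajectory gives
$$P(\tau\le N')\le\hat p+\frac1z\sum_i\ell_i\int s^{(i)}\big(E^{(i)}-1\big)\,d\nu .$$
By Markov's inequality, each integral is positive with probability at most $\delta$. Now choose $x_0$ and $N'$ so that the left side increases to $p$. ∎

### 3.3 Lower Bounds

The next result shows that some correction is necessary, even for the standard kernel and for every nondegenerate noise law. Let $\bar\Phi$ be the standard normal tail function.

**Theorem 4** (The Nominal Confidence Fails). *Let $d=1$, let $\kappa$ be a squared exponential kernel, and let the noise have standard deviation $\varsigma>0$. Fix $\delta$, an integer $n\ge1$, and $\lambda,\gamma>0$. Put $\delta'=\bar\Phi((z+\lambda)\sigma_v/\varsigma)$. There is a problem satisfying Assumption 1, with $\sigma_n=\lambda\sigma_v/B$, and an $n$-dimensional affine space of piecewise constant functions, such that:*

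1. *the system leaves $X_s$ almost surely;*
2. *with probability at least $1-(1-\delta')^n-\gamma$, the space contains a certificate with $\eta=\beta=0$.*

The system must pass $n$ narrow bottlenecks in order to fail, which may take a long time. A downward miss at any one of them makes the passage look impossible. The proof is in Appendix A.2.

The values $\lambda=1,2$ are those of the two-dimensional regression experiments of Reed et al. For noise $\pm\sigma_v$ and small $\lambda$, the bound $\bar\Phi(z)\ge\frac{z}{1+z^2}\frac{e^{-z^2/2}}{\sqrt{2\pi}}$ gives $\delta'\ge\delta/(9z)$. Hence Theorem 2 is sharp for scalar systems, up to the factor $O(z)$ that Hoeffding's inequality already loses at one point.

**Theorem 5** (Sharpness of Theorem 1). *For every $\gamma\in(0,1)$ there is $H$ with the following property. Let $2\le N<\infty$, $L>0$, $\theta\in(0,1)$ and $N_*=\min\{N,N_L\}$. Suppose that $N_*/\theta\ge H$ and*
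$$z\le(1-\gamma)\sqrt{2\ln(N_*/\theta)}.$$
*Then there is a scalar problem satisfying Assumption 1, with a nonnegative $C^1$ kernel, $\chi=1$, $\omega\le2$ and $p=1$, for which the following holds with probability at least $1-\gamma$. The band is $L$-Lipschitz and admits a piecewise constant certificate with $\hat p<1-\theta$.*

The proof, in Appendix A.3, uses a kernel of finite rank. For the same class of problems, Theorem 1 gives confidence $1-\alpha$ with $z=\sqrt{2\ln(4N_*/(\theta\alpha))}$. For fixed $\alpha$, the smallest valid multiplier is therefore
$$(1+o(1))\sqrt{2\ln(N_*/\theta)}\qquad\text{as }N_*/\theta\to\infty.$$
For fixed $\theta$ and growing $N$, there are three regimes.

| Learned band | Smallest valid multiplier |
|---|---|
| $L<1$ | bounded |
| $L=1$ | $\sim\sqrt{2\ln\ln N}$ |
| $L>1$ | $\sim\sqrt{2\ln N}$ |

Letting $\theta\to0$ with $N=2$ shows that the factor $1-\theta$ cannot be removed for arbitrary barriers.

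## 4 Application to Safety Certification

Theorems 1 and 2 require no change to the synthesis procedure other than a smaller $\delta$. Reed et al. certify two systems over $N=10$ steps with $z=2.72$. Under Assumption 1, the following multipliers give a valid 95% confidence.

| System | $d$ | Cells $n$ | Theorem 1(a), for $p\le2\hat p$ | Theorem 2, for $p\le\hat p$ |
|---|---|---|---|---|
| Pendulum | 2 | 1600 | 3.85 | 4.85 |
| 4D linear | 4 | 2401 | 4.02 | 5.08 |

Only the noise term grows, and $b(x)$ is unchanged. We have not recomputed their barriers with these values.

In high dimension, giving up uniformity can save a polynomial factor in data. Take $f=0$, noise uniform on $[-1,1]^d$, $X_s=[-2,2]^d$ and $X_0=\{0\}$. Use the kernel $x^Tx'$ with $B_i=\sigma_n=1$, and sample each scaled basis vector $\sqrt d\,e_1,\dots,\sqrt d\,e_d$ exactly $m/d$ times. Fix a finite $N\ge2$ and $\alpha,\theta\in(0,1)$. Set $\delta=\alpha\theta/(Nd)$, so that Theorem 1(a) gives confidence $1-\alpha$.

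**Proposition 1** (Separation From Uniform Bands). *There is a constant $c_0$ such that the following hold as $d\to\infty$ with $c_0d^{3/2}\sqrt{\ln d}\le m=o(d^2)$.*

*(a) With probability tending to one, the pointwise band admits a certificate with $\hat p=o(1)$.*

*(b) Take any band centered at $\mu$ whose half-widths are Borel functions that do not depend on the noise in $D$. If it contains $f$ on all of $X_s$ with probability at least $1/2$, then every certificate for it has $\hat p\ge1-o(1)$.*

The proof is in Appendix A.4. Part (b) includes the bounds of Abbasi-Yadkori (2013) and Teutsch et al. (2026) for this GP mean, as well as any improvement of their constants.

## 5 Conclusion

A barrier certificate does not in general inherit the confidence of a pointwise GP error bound, but it does not need a uniform bound either. The correction depends on the dimension of the barrier family, or on the horizon and the expansion of the learned band, and both dependences are sharp. Our results concern a fixed closed loop and offline data. Controllers synthesized from the same data, and adaptively collected inputs, remain open.

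## References

- Abbasi-Yadkori, Y. 2013. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta.
- Berkenkamp, F.; Turchetta, M.; Schoellig, A.; Krause, A. 2017. Safe model-based reinforcement learning with stability guarantees. *NeurIPS*.
- Calafiore, G.; Campi, M. 2005. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming* 102.
- Chowdhury, S. R.; Gopalan, A. 2017. On kernelized multi-armed bandits. *ICML*.
- Hommel, G. 1983. Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical Journal* 25.
- Jackson, J.; Laurenti, L.; Frew, E.; Lahijanian, M. 2021. Formal verification of unknown dynamical systems via Gaussian process regression. arXiv:2201.00655.
- Kearns, M.; Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.
- Kueffner, K.; Meggendorfer, T.; Weininger, M.; Wienhöft, P. 2026. Anytime-valid data-driven verification for MDPs. arXiv:2606.25797.
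- Kushner, H. 1967. *Stochastic Stability and Control*. Academic Press.
- Lederer, A.; Umlauft, J.; Hirche, S. 2019. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*.
- Lindley, D. V. 1952. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48.
- Mazouz, R.; Mathiesen, F. B.; Laurenti, L.; Lahijanian, M. 2024. Piecewise stochastic barrier functions. arXiv:2404.16986.
- Molodchyk, O.; Teutsch, J.; Faulwasser, T. 2024. Towards safe Bayesian optimization with Wiener kernel regression. arXiv:2411.02253.
- Nazeri, M.; Mathiesen, F. B.; Soudjani, S.; Abate, A. 2026. Data-driven factored abstractions of stochastic systems. arXiv:2611.24663.
- Reed, R.; Laurenti, L.; Lahijanian, M. 2025. Error bounds for Gaussian process regression under bounded support noise with applications to safety certification. *AAAI*. arXiv:2408.09033.
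- Teutsch, J.; Molodchyk, O.; Leibold, M.; Faulwasser, T.; Lederer, A. 2026. On uniform error bounds for kernel regression under non-Gaussian noise. arXiv:2605.09757.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Vovk, V.; Wang, R. 2021. E-values: calibration, combination and applications. *Annals of Statistics* 49.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

**The shadow.** Fix $x_0\in X_0$ with $p_0=P(\tau\le N\mid\mathbf x_0=x_0)>0$. If there is no such point, the theorem is trivial. Start the shadow at $\tilde{\mathbf x}_0=x_0$, and set $\tilde{\mathbf x}_{k+1}=u_k+\mathbf v_k$ until it exits. For $k<\tau$, let $u_k$ be a point of $C(\tilde{\mathbf x}_k)$ nearest to $f(\mathbf x_k)$, with ties broken measurably. For $k\ge\tau$, let $u_k=\mu(\tilde{\mathbf x}_k)$.

Call a noise path *lost* if $\tau\le N$ and $\tilde\tau>\tau$. Given $D$, each $u_k$ depends only on earlier noise values. So Lemma 2 gives
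$$\hat p\ge p_0-P(\text{lost}). \tag{5}$$

Now fix a noise path with $\tau\le N$ and let $D$ be random. The points $\mathbf x_0,\dots,\mathbf x_{\tau-1}$ are then deterministic. Hence $E_k=\max_iE^{(i)}(\mathbf x_k)$ has mean at most $d\delta$. If all $E_k\le1$, then by (4) the shadow equals the true trajectory through time $\tau$. Thus
$$\mathbb P(\text{lost})\le Nd\delta. \tag{6}$$

**The tracking error.** Suppose that the path is lost and the band is $L$-Lipschitz. Both trajectories lie in $X_s$ for $k<\tau$. Put $r_k=\|\tilde{\mathbf x}_k-\mathbf x_k\|$ and $\rho_k=\rho(\mathbf x_k)$. Then $r_{k+1}$ is the distance from $f(\mathbf x_k)$ to $C(\tilde{\mathbf x}_k)$. We claim that whenever $r_{k+1}>0$,
$$r_{k+1}\le Lr_k+\frac{\rho_k}{z}(\chi E_k-1). \tag{7}$$

If $E_k\ge1$, then (4) gives $f(\mathbf x_k)\in C(\mathbf x_k)+z^{-1}(E_k-1)S(\mathbf x_k)$. So $r_{k+1}\le Lr_k+\chi\rho_k(E_k-1)/z$, which implies (7).

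If $E_k<1$, put $t=\rho_k(1-E_k)/z$. Then (4) gives
$$f(\mathbf x_k)+tU\subseteq C(\mathbf x_k)\subseteq C(\tilde{\mathbf x}_k)+Lr_kU.$$
Since $C(\tilde{\mathbf x}_k)$ is compact and convex, some linear functional $\varphi$ of norm one satisfies $\varphi(f(\mathbf x_k))=\max_{C(\tilde{\mathbf x}_k)}\varphi+r_{k+1}$. Maximizing $\varphi$ over both ends of the inclusion yields $r_{k+1}+t\le Lr_k$. This again implies (7).

**A maximal inequality.** We have $r_0=0$, and $r_\tau>0$ because the path is lost. Let $j<\tau$ be the last index with $r_j=0$. Define the deterministic weights
$$a_k=L^{\tau-1-k}\rho_k,\qquad A_k=a_k+\dots+a_{\tau-1}.$$
Iterating (7) from $j$ gives $\chi\sum_{k=j}^{\tau-1}a_kE_k>A_j$. Since $A_k\le A_j$ for $k\ge j$, it follows that
$$\chi\sum_{k=0}^{\tau-1}\frac{a_k}{A_k}E_k>1.$$
This event no longer involves $j$. The last ratio $a_k/A_k$ equals $1$, and each of the others is at most $\ln(A_k/A_{k+1})$. Their sum is therefore at most $1+\ln(A_0/a_{\tau-1})\le N_L+\ln\omega$. By Markov's inequality,
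$$\mathbb P(\text{lost, and the band is $L$-Lipschitz})\le\chi(N_L+\ln\omega)\,d\delta. \tag{8}$$

**Averaging over paths.** By Fubini's theorem and (6), $\mathbb E\,P(\text{lost})\le Nd\delta\,p_0$. By (5), the event $\hat p<(1-\theta)p_0$ forces $P(\text{lost})>\theta p_0$. So it has probability at most $Nd\delta/\theta$. The same argument, with (8) and the indicator that the band is $L$-Lipschitz, gives the bound in (b) with $p_0$ in place of $p$. Finally, let $p_0\uparrow p$ along a sequence of initial states. ∎

### A.2 Proof of Theorem 4

**The system.** Let $\bar v>0$ be the largest point in the support of the noise. Take $X_s=[0,16\pi n\sigma_v]$ and $X_0=\{0\}$. The function $h(x)=4\sigma_v\cos^2(x/(16\sigma_v))$ has $n$ nondegenerate double zeros $a_1,\dots,a_n$ in $X_s$. The function $g(x)=x-\bar v+h(x)$ satisfies $g'\ge3/4$ and $g(0)\ge3\sigma_v$.

For length scale $l$, the RKHS contains $e^{-x^2/(2l^2)}$ times every polynomial. These functions are dense in $C^2(X_s)$. After a small correction by Hermite interpolation, we obtain one, $f_0$, that is as close to $g$ in $C^2$ as we wish and matches $g$ and $g'$ at each $a_j$. Since $h$ is at least a constant times the squared distance to its zeros, we can arrange that $|f_0-g|\le h$. Thus, on $X_s$,
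$$f_0'\ge\tfrac12,\qquad f_0(0)\ge2\sigma_v,\qquad f_0(x)+\bar v\ge x,\qquad f_0(a_j)+\bar v=a_j.$$

Write $\kappa_x=\kappa(x,\cdot)$. For a large integer $r$, set $f=f_0+\kappa_0/r$ and $B=\|f_0\|_\kappa+\|\kappa_0\|_\kappa$. Then $f(x)+\bar v-x$ has a positive minimum on $X_s$. A long enough run of noise values near $\bar v$ therefore causes an exit from any state. Such a run occurs almost surely, which proves the first claim.

**The data.** The derivatives $\partial_x\kappa_x$, for $x\in X_s$, form a compact subset of the closed span of $\{\kappa_t:t\in X_s\}$. So there is a finite set $Z\subset X_s$, containing $0,a_1,\dots,a_n$, such that
$$\|(I-\Pi)\partial_x\kappa_x\|_\kappa\le\frac1{10B}\qquad\text{for all }x\in X_s,$$
where $\Pi$ is the orthogonal projection onto the span of $\{\kappa_t:t\in Z\}$.

Sample each $t\in Z$ exactly $r$ times, and let $\zeta_t$ be the average noise at $t$. With $w(x)=K_{x,Z}(K_{Z,Z}+\sigma_n^2r^{-1}I)^{-1}$, we have
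$$\mu(x)=w(x)(f(Z)+\zeta),\qquad s(x)=\sigma_v\|w(x)\|_2/\sqrt r.$$
We now let $r\to\infty$.

**The band is increasing.** Define $\Pi_r$ on the RKHS by $(\Pi_r\psi)(x)=w(x)\psi(Z)$. Then $0\preceq\Pi_r\preceq I$ and $\Pi_r\to\Pi$ in norm. Also,
$$f(x)-w(x)f(Z)=\langle f,(I-\Pi_r)\kappa_x\rangle_\kappa,\qquad \sigma_D(x)=\|(I-\Pi_r)^{1/2}\kappa_x\|_\kappa.$$
Hence, for large $r$, both $f-wf(Z)$ and $b$ are $\frac18$-Lipschitz. The Lipschitz constants of $w\zeta$ and $s$ tend to zero in probability. Since $f'\ge\frac12-O(1/r)$, both $\mu+\epsilon$ and $\mu-\epsilon$ are increasing with probability tending to one.

**A false certificate.** The matrix $K_{Z,Z}$ is invertible. So for $t\in Z$, the vector $w(t)$ is within $O(1/r)$ of the coordinate vector of $t$. Moreover, $\sigma_D^2(t)\le\sigma_n^2/r$. Therefore
$$\mu(t)=f_0(t)+\zeta_t+O(1/r),\qquad \epsilon(t)\le(\lambda+z)\sigma_v/\sqrt r+O(1/r).$$
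The $\zeta_t$ are independent. By the central limit theorem, with probability at least $1-(1-\delta')^n-o(1)$, some $j$ satisfies
$$\mu(a_j)+\epsilon(a_j)\le a_j-\bar v-1/r.$$
With probability tending to one, we also have $\mu(0)-\epsilon(0)\ge\frac32\sigma_v$.

On these events, monotonicity gives $C(x)\subseteq[\frac32\sigma_v,\ a_j-\bar v-1/r]$ for all $x\in[0,a_j]$. Adding noise to a point of this interval keeps it in $(0,a_j)$. So $\mathcal B=1-\mathbf 1_{[0,a_j]}$ is a certificate with $\eta=\beta=0$. It belongs to the $n$-dimensional affine space $1+\operatorname{span}\{\mathbf 1_{[0,a_j]}:j\le n\}$. The margins are strict, so the cellwise conditions hold on any sufficiently fine partition with the $a_j$ among its endpoints. ∎

### A.3 Proof of Theorem 5

We build a system with about $1/\theta$ failing branches. Each branch gives the regression errors about $N_*$ independent chances to hide its failure.

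**Blocks of time.** Choose $0<\ell<L$ with $\min\{N,N_\ell\}\ge N_*/2$. Put $S_j=1+\ell+\dots+\ell^j$ and $K=8/\gamma$. Let $j_1=0$, and let $j_{i+1}$ be the least $j$ with $S_j\ge KS_{j_i}$, if one exists. Let $J'$ count the $j_i\le N-1$, and let $J$ count the $j_i\le N-2$. Then $J\ge J'/2$.

If $\ell\ge K$, then $J'=N$. Otherwise $S_{j+1}\le(1+K)S_j$, which gives $S_{N-1}\le(K^2+K)^{J'}$. In both cases, $J\le N$ and $K^{J-1}\le S_{N-1}$. Hence $c_\gamma N_*\le J\le N_*$ for some $c_\gamma>0$ depending only on $\gamma$.

For a time $1\le k<N$, let its block $i(k)$ be the least $i\le J$ with $j_i\ge N-1-k$, or $J$ if there is none. Let $M=\lceil1/\theta\rceil-1$, so that $1/(2\theta)\le M<1/\theta$.

**The system.** Let the noise be uniform on $V=\{\pm t_1,\dots,\pm t_M\}$, with distinct $t_a\in[1-\gamma/8,1]$, and take $\sigma_v=1$. For a small $c>0$ and each branch $1\le a\le M$, define
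$$y_{1,a}=c,\quad P_{1,a}=\{c\pm t_a\};\qquad y_{k,a}=c^{kM+a},\quad P_{k,a}=y_{k,a}+V\quad(2\le k\le N).$$
For small $|h|$, prescribe
$$f_0(x+h)=\begin{cases}c,&x=0,\\ y_{k+1,a}+\ell h_+,&x\in P_{k,a},\ 1\le k<N,\\ 0,&x\in V\text{ or }x\in P_{N,a}.\end{cases}$$

Consider first the marked points $x$ alone. Two of them of the form $y+v$ and $y'+v$, with the same $v\in V$ and $y>y'\ge0$, are at least $(1-c)y$ apart, and their values differ by at most $cy$. All other pairs stay separated as $c\to0$, while all values are at most $c$. So for small $c$, the Lipschitz constant on the marked points is below $\ell$. The prescription is then $\ell$-Lipschitz on small neighborhoods of them. Linear interpolation, with constant continuation at both ends, extends it to a nonnegative $\ell$-Lipschitz function $f_0$.

On $[-2,2]$, let $f(x)=r\int_{x-1/r}^xf_0$, where $r$ is a large integer. This function is $C^1$, nonnegative and $\ell$-Lipschitz. It lies within $\ell/r$ of $f_0$ and equals $f_0$ at the marked points. Let $X_0=\{0\}$. Let $X_s$ be $[-2,2]$ minus the open intervals of radius $1/r$ around the points of $\bigcup_aP_{N,a}$.

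The first noise value selects a branch $a$, and then $\mathbf x_k\in P_{k,a}$ for $1\le k\le N$. Hence $p=1$.

**The data.** Choose nonnegative $C^1$ features $\phi_0$ and $\phi_{a,i}$, for $a\le M$ and $i\le J$, such that on $[-2,2]$
$$\phi_0=f,\qquad \sum_{a,i}\phi_{a,i}^2=1,\qquad \phi_{a,i(k)}=1\text{ near }P_{k,a}\quad(1\le k<N).$$
The $\phi_{a,i}$ come from normalizing a smooth partition of unity and do not depend on $r$. Extend the features so that each has its own training input outside $[-2,2]$, where it equals $1$ and the others vanish. Set $f=\phi_0$ throughout. Let $\kappa(x,x')$ be the sum of $\phi(x)\phi(x')$ over all features, so that $B=1$ is valid.

Sample the input of $\phi_0$ exactly $r^2$ times and every other input $r$ times. Take $\sigma_n^2=1/r$. The regression decouples across features. A feature $\phi$ with $r'$ samples of average $\bar y$ contributes
$$\frac{r'\bar y\,\phi}{r'+\sigma_n^2}\ \text{ to }\mu,\qquad \frac{\sigma_n^2\phi^2}{r'+\sigma_n^2}\ \text{ to }\sigma_D^2,\qquad \frac{r'\phi^2}{(r'+\sigma_n^2)^2}\ \text{ to }s^2.$$
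Let $\zeta_{a,i}$ be $\sqrt r$ times the average noise at the input of $\phi_{a,i}$. As $r\to\infty$ with everything else fixed, uniformly on $[-2,2]$,
$$\mu=f_0+r^{-1/2}\sum_{a,i}\zeta_{a,i}\phi_{a,i}+O_{\mathbb P}(1/r),\qquad s=r^{-1/2}+O(1/r),\qquad b=O(1/r). \tag{9}$$
In particular, $\omega\le2$ for large $r$. The Lipschitz constants of $\mu-f$, $\sigma_D$ and $s$ tend to zero in probability. For the last two, this holds because they are Euclidean norms of features scaled by $O(r^{-1/2})$. So the band is $L$-Lipschitz with probability tending to one.

**One block has a large error.** Put $\Lambda=\sqrt{2\ln(N_*/\theta)}$. The $\zeta_{a,i}$ converge in law to independent centered normal variables with standard deviation in $[1-\gamma/8,1]$. Their number $MJ$ lies between $\frac12c_\gamma e^{\Lambda^2/2}$ and $e^{\Lambda^2/2}$. By the standard normal tail estimates, for large $H$ and then large $r$,
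$$\min\zeta_{a,i}>-\Lambda\qquad\text{and}\qquad\max\zeta_{a,i}>(1-\gamma/2)\Lambda$$
with probability at least $1-\gamma/2$.

Let $(a,i)$ attain the maximum. Then $\zeta_{a,i}-z>\gamma\Lambda/2$, and every other such difference exceeds $-2\Lambda$. Among the weights $\ell^j$ with $j\le j_i$, block $i$ carries a fraction at least $1-1/K$. Hence
$$\sum_{j=0}^{j_i}\ell^j\big(\zeta_{a,i(N-1-j)}-z\big)\ge S_{j_i}\Lambda\Big[\Big(1-\frac1K\Big)\frac\gamma2-\frac2K\Big]\ge\frac{\gamma\Lambda}8. \tag{10}$$

**A false certificate.** Let $\bar\epsilon=\sup_{X_s}\epsilon$. Define $I_1=[\mu(0)\pm\bar\epsilon]$ and $R_1=I_1+\{-t_a,t_a\}$. For $1\le k<N$, let $I_{k+1}$ be the convex hull of $\bigcup_{x\in R_k}[\mu(x)\pm\bar\epsilon]$, and let $R_{k+1}=I_{k+1}+V$.

By (9) and induction, $R_k$ lies within $O_{\mathbb P}(r^{-1/2})$ of $P_{k,a}$. The offsets $e_k=\sqrt r\,(\min I_k-y_{k,a})$ therefore satisfy
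$$e_{k+1}=\ell\,(e_k)_++\zeta_{a,i(k)}-z+o_{\mathbb P}(1).$$
Iterating from $k=N-1-j_i$ and using (10), we get $e_N\ge\gamma\Lambda/8-o_{\mathbb P}(1)$. Thus $R_N$ is at distance of order $r^{-1/2}$ from $P_{N,a}$ and misses the removed intervals. The sets $R_1,\dots,R_{N-1}$ and $R_\infty=V+[-r^{-1/4},r^{-1/4}]$ lie near other marked points, so they are also contained in $X_s$. Since $f_0=0$ on $R_N\cup R_\infty$, every successor of these sets lies in $R_\infty$. All of this holds outside an event of vanishing probability.

Set $\mathcal B=0$ on $R_1\cup\dots\cup R_N\cup R_\infty$, set $\mathcal B(0)=1-1/M$, and set $\mathcal B=1$ elsewhere. From $0$, the next state lies in $R_1$ with probability at least $1/M$. So (3) holds with $\beta=0$, even with the constant width $\bar\epsilon$. The certified value is $\hat p=1-1/M<1-\theta$. ∎

### A.4 Proof of Proposition 1

Since $\sum_jx_jx_j^T=mI$, we have $\mu(x)=\hat Ax$ with $\hat A=(m+1)^{-1}\sum_jv_jx_j^T$. Both $\sigma_D(x)$ and $s(x)$ are at most $\|x\|_2/\sqrt m$.

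The entries of $\hat A$ are i.i.d. and symmetric. They are sub-Gaussian with variance proxy $1/m$, and their variance is of order $1/m$. Hence their absolute mean is of order $m^{-1/2}$. Also, $\|\hat A\|_{\rm op}\le c_1\sqrt{d/m}$ with probability tending to one, for an absolute constant $c_1$ (Vershynin 2018, Theorem 4.4.5).

**(a)** We have $z=O(\sqrt{\ln d})$, so $\epsilon\le2(1+z)\sqrt{d/m}\le1/2$ on $X_s$ for large $d$. For $x\in X_s$ and $u\in C(x)$,
$$\|u\|_2\le\frac{2(c_1+1+z)\,d}{\sqrt m},\qquad \|\hat Au\|_2\le\frac{2c_1(c_1+1+z)\,d^{3/2}}{m}\le\frac14,$$
provided that $c_0$ is large.

Let $R=\{x\in X_s:\|\hat Ax\|_\infty\le1/2\}$, which contains $0$. If $x\in R$ and $u\in C(x)$, then $\|u\|_\infty\le1$, so $u+\mathbf v_0\in X_s$. Moreover, $u+\mathbf v_0\in R$ unless $\|\hat A\mathbf v_0\|_\infty>1/4$. By Hoeffding's inequality, $1-\mathbf 1_R$ is a certificate with $\eta=0$ and $\beta=2d\exp(-m/(32c_1^2d))=o(1)$.

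**(b)** Let $\Gamma\subseteq[-1,1]^d$ be the set where the first half-width is at most $3$. We claim that its normalized volume tends to zero. Suppose instead that it is at least $\gamma>0$ along a subsequence.

Let $\hat A_1$ be the first row of $\hat A$. Define $x^*_l=\operatorname{sign}(\hat A_{1l})\,U_l$, with independent $U_l$ uniform on $[0,1]$. Then $x^*$ is uniform on the cube. By the Poincaré inequality on the cube, the Euclidean distance from $x^*$ to $\Gamma$ has variance at most $1$. It vanishes with probability at least $\gamma$, so its mean is at most $\gamma^{-1/2}$.

By Chebyshev's inequality, $\hat A_1x^*=\sum_l|\hat A_{1l}|U_l$ is of order $d/\sqrt m\to\infty$ with probability tending to one. Meanwhile $\|\hat A_1\|_2\to0$ in probability. So, with probability tending to one, some $x\in\Gamma$ has $\mu^{(1)}(x)>3$. The band misses $f(x)=0$ there, which contradicts the assumed coverage and proves the claim.

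Now start at $0$ and choose $u_0=\mu(0)=0$. The next state is uniform on the cube, so it lies outside $\Gamma$ with probability $1-o(1)$. There the band contains a point $u_1$ whose first coordinate exceeds $3$ in absolute value, and $u_1+\mathbf v_1\notin X_s$. Lemma 2 gives $\hat p\ge1-o(1)$. ∎
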